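\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\Z{{\mathbb Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Monge solutions with marginals at all times]{Monge solutions of second order transport models with marginals prescribed at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study second order transport models in which the marginal is prescribed at every time. For a smooth positive curve of densities on the flat torus of dimension $d$, Monge flows are dense among Kantorovich plans on $H^2$ paths if and only if $d\geq2$. We then construct exact Monge minimizers. On the torus, for $d\geq 2$ and a smooth force without conjugate points, the density of any continuous positive solution of the Vlasov equation is, on the whole time interval, the density of a solution with monokinetic initial datum. In the opposite direction, for a generic smooth potential, the density determines the solution among data with an exponential velocity moment.
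\end{abstract}

\maketitle

\section{Introduction}

We prove that, in dimension at least two, a gas with a single initial velocity at each point can reproduce exactly the density of a gas with a continuous distribution of velocities, at all times of an interval. In short, let particles on the torus obey $\ddot x=F(t,x)$, where $F$ is smooth and has no conjugate points, and let their initial state have a continuous positive density on phase space. Then there is a measurable field $u$ such that the particles leaving $x$ with velocity $u(x)$ generate the same curve of densities. Since the density is unchanged, the result also applies to self-consistent forces, as in the Vlasov--Poisson system.

The question comes from spline interpolation of measures. Benamou, Gallou\"et and Vialard \cite{BGV} and Chen, Conforti and Georgiou \cite{CCG} minimize the mean squared acceleration over measures on paths with finitely many prescribed marginals. Related models are now used to infer trajectories from snapshots of a population \cite{Chewi,DCDP}. It is proved in \cite{BGV} that this Kantorovich problem has the same value as the Monge problem, in which the path is a function of its starting point. Conditions for the existence of a Monge minimizer are left open there. The twist criterion of \cite{KP} does not apply, and most of the evidence is negative. There are counterexamples with an atomic marginal \cite{BGV} and with absolutely continuous marginals \cite{GKR}, the latter for a cost equivalent to the spline cost with three knots. Gaussian minimizers need not be induced by a map \cite{Chewi}, and \cite{CCG} suggests that Monge solutions should not be expected when the optimal plan has a density on phase space. On the positive side, a fractal Monge solution for uniform marginals is given in \cite{DGN}.

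The object that a spline is meant to produce is a whole curve of densities. We therefore ask whether a Monge flow can generate this whole curve, and we prescribe the marginal at every time. We obtain three answers on the torus. First, for a smooth positive curve, Monge flows are dense among Kantorovich plans exactly when $d\geq2$, and the two infima can differ when $d=1$ (Theorem \ref{ThmDensity} and Proposition \ref{PropCounter}). Second, Monge minimizers exist in the situation described above (Theorem \ref{ThmMain}). Their velocity can be taken in $L^p$ if the kinetic datum has a moment of order $p$. Third, for a generic potential, the density determines the initial datum among measures with an exponential velocity moment (Theorem \ref{ThmRigid}). Thus, for a Maxwellian gas in a generic small potential and $d\ge2$, Monge minimizers exist and none of them has bounded velocity. For free motion in $\R^d$, $d\geq 2$, existence holds for all real times and for densities that are continuous and positive on a convex open set (Theorem \ref{ThmFree}).

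Several ideas are borrowed. The decomposition of a plan with a density into Monge plans goes back, for two marginals, to Sudakov \cite{Su}; see \cite{GKRS} for a related result on finitely many projections. Adding fast oscillations until a pointwise constraint holds is the scheme of convex integration \cite{DLS}. In the free case our oscillations come from John's equation for the X-ray transform \cite{John}. In the presence of a force we need a closed range theorem for the adjoint of an X-ray transform, in the spirit of \cite{PU}, with the added difficulty that velocities are unbounded.

Section \ref{SecFlows} fixes the notation and Section \ref{SecFormal} explains the role of the dimension. The results are stated in Section \ref{SecModels} and applied in Section \ref{SecAppl}. The proofs of the four theorems are in the appendices.

As far as we know, the closest results with a continuum of marginals are those of Pass \cite{Pass}, who obtains a unique Monge solution for a cost of barycenter type, and of Shnirelman \cite{Sh}, who approximates generalized incompressible flows in dimension at least three with convergence of the kinetic action. Neither controls the acceleration. The Hamiltonian evolution of monokinetic measures with rough velocity is studied in \cite{BGMP}, and the recovery of an initial distribution from its observed projections is studied for linear dynamics in \cite{ZWEA}.

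\section{Second order flows and their densities}\label{SecFlows}

The space $M$ is either $\T^d=(\R/2\pi\Z)^d$ or $\R^d$. We write $TM=M\times\R^d$ and $\jb v=(1+|v|^2)^{1/2}$. A \emph{force} is a field $F\in C^\infty([0,1]\times\T^d,\R^d)$. On $\R^d$ we only consider $F=0$. Let
\[
S_{t,s}(x,v)=(X_{t,s}(x,v),U_{t,s}(x,v))
\]
be the position and velocity at time $s$ of the solution of $\ddot\gamma=F(\cdot,\gamma)$ whose state at time $t$ is $(x,v)$. The maps $S_{t,s}$ preserve the Lebesgue measure, and $U_{t,s}-v$ is bounded. For a finite signed measure $f$ on $TM$, the curve $f_t=[S_{0,t}]_*f$ solves the Vlasov equation
\begin{equation}\label{EqVlasov}
\partial_tf_t+v\cdot\nabla_xf_t+F\cdot\nabla_vf_t=0 .
\end{equation}
Its density is the curve $\rho[f]_t=[X_{0,t}]_*f$. When $f$ is a function,
\begin{equation}\label{EqDensity}
\rho[f](t,x)=\int_{\R^d}f(S_{t,0}(x,v))\ud v .
\end{equation}

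A probability measure on $TM$ is \emph{monokinetic} if it has the form $(\Id,u)_*\sigma$ with $u:M\to\R^d$ Borel. If $f=(\Id,u)_*\sigma$ and $f_t$ are both monokinetic, then $x\mapsto X_{0,t}(x,u(x))$ is injective outside a $\sigma$-null set. We say that $f$ is a \emph{mixture} of measures with a given property if it is the expectation of a random probability measure that has this property almost surely.

\begin{definition}[No conjugate points]
The force has no conjugate points if there is $c>0$ such that
\begin{equation}\label{EqNC}
|\partial_vX_{t,s}(x,v)\,\eta|\geq c\,|s-t|\,|\eta|\qquad\text{for all } t,s\in[0,1],\ (x,v)\in TM,\ \eta\in\R^d .
\end{equation}
\end{definition}

\begin{lemma}\label{LemNC}
Condition \eqref{EqNC} holds if $\kappa=\sup\|\nabla_xF\|<\pi^2$, where $\|\cdot\|$ is the operator norm.
\end{lemma}

\begin{proof}
Let $r=s-t\neq0$ and $z(\theta)=r^{-1}\partial_vX_{t,t+\theta r}\,\eta$ for $\theta\in[0,1]$. Then $z(0)=0$, $z'(0)=\eta$ and $|z''|\leq\kappa|z|$. The function $y=z-\theta z(1)$ vanishes at both ends, so
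\[
\pi^2\|y\|_{L^2}\leq\|y''\|_{L^2}\leq\kappa\|y\|_{L^2}+\kappa|z(1)| .
\]
Hence $|y'(0)|\leq\|y''\|_{L^2}\leq C|z(1)|$, and $|\eta|\leq (C+1)|z(1)|$.
\end{proof}

On an interval of length $T$ the sufficient condition becomes $T^2\sup\|\nabla_xF\|<\pi^2$.

\section{A formal look at the Monge constraint}\label{SecFormal}

Take $F=0$. If $(\Id,u)_*\rho_0$ and $f$ have the same density at all times, then comparing Taylor coefficients at $t=0$ gives, formally,
\[
\dv^n\big(\rho_0\,u^{\otimes n}\big)=\dv^n\int v^{\otimes n}f\ud v\qquad\text{for all } n\geq1 .
\]
These are infinitely many nonlinear equations for one vector field. When $d=1$, the first of them determines $u$ up to a constant. When $d\geq2$, two streams with velocities $v'$ and $v''$ can slide past each other in thin layers parallel to $v'-v''$. This suggests the following perturbations.

\begin{definition}[Waves]\label{DefWave}
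Let $\Omega\subset TM$ be open. A wave in $\Omega$ is a sequence
\begin{equation}\label{EqWave}
w_\lambda(x,v)=a(x,v)\cos(\lambda\,\xi\cdot x),\qquad a(x,v)=q(x)\big(\beta(v-v')-\beta(v-v'')\big),\qquad\lambda\in\mathbb N .
\end{equation}
Here $q\in C_c^\infty(M)$, $\beta\in C_c^\infty(\R^d)$, $\xi\in\Z^d\setminus\{0\}$ and $\xi\cdot v'=\xi\cdot v''$. We require that $\supp q\times(\{v',v''\}+\supp\beta)\subset\Omega$.
\end{definition}

When $q$ is constant, the free evolution of $w_\lambda$ has zero density at all times. Yet $w_\lambda$ sorts the two velocities into alternating layers, and repeated sorting leads to a monokinetic measure (Appendix \ref{AppSplit}). The main work is to correct a wave so that its density vanishes exactly when $q$ varies and a force acts (Appendix \ref{AppMain}).

\section{Monge and Kantorovich models with all marginals prescribed}\label{SecModels}

\subsection{Context}
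Let $\mathcal H=H^2([0,1],M)$. On the torus it carries the quotient distance of $H^2([0,1],\R^d)/2\pi\Z^d$. The set $\mathcal P_2(\mathcal H)$ of probability measures with finite second moment is endowed with the distance $W_2$, and $e_t$ is the evaluation at time $t$.

\begin{definition}[Kantorovich plans and Monge flows]
Let $\rho=(\rho_t)_{t\in[0,1]}$ be a curve of probability measures on $M$. The set of Kantorovich plans is
\[
\Pi(\rho)=\{\mu\in\mathcal P_2(\mathcal H)\ :\ [e_t]_*\mu=\rho_t\ \text{ for every } t\in[0,1]\}.
\]
A plan is a Monge flow if it equals $\varphi_*\rho_0$ for a Borel map $\varphi:M\to\mathcal H$ with $e_0\circ\varphi=\Id$. The set of Monge flows is denoted by $\Pi_{\rm M}(\rho)$. On both sets we minimize
\[
\mathcal E_F(\mu)=\int_{\mathcal H}\int_0^1|\ddot\gamma(t)-F(t,\gamma(t))|^2\ud t\ud\mu(\gamma).
\]
\end{definition}

For $F=0$ this is the spline energy of \cite{BGV,CCG}.

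\subsection{The Kantorovich relaxation}

\begin{theorem}\label{ThmDensity}
Let $d\geq2$ and let $\rho\in C^\infty([0,1]\times\T^d)$ be a positive curve of probability densities. Then $\Pi_{\rm M}(\rho)$ is dense in $\Pi(\rho)$ for $W_2$. In particular, for every force $F$, the infima of $\mathcal E_F$ on the two sets coincide.
\end{theorem}

\begin{proof}
See Appendix \ref{AppDensity}. The last assertion holds because $\mathcal E_F$ is continuous on $\mathcal P_2(\mathcal H)$.
\end{proof}

With finitely many marginals, the equality of the infima in \cite{BGV} needs no assumption on the dimension. Here it does.

\begin{proposition}[Counterexample]\label{PropCounter}
Let $d=1$. For every smooth positive curve $\rho$ on $\T$, the set $\Pi_{\rm M}(\rho)$ is not dense in $\Pi(\rho)$. For $\rho_t(x)=\frac1{2\pi}(1+\frac12e^{-t^2/2}\cos x)$, the infimum of $\mathcal E_0$ is zero on $\Pi(\rho)$ and positive on $\Pi_{\rm M}(\rho)$.
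\end{proposition}

\begin{proof}
Choose a smooth $j$ with $\partial_t\rho+\partial_xj=0$. Differentiating the constraints at $t=0$ shows that the initial velocity of a Monge flow is $(j_0+c)/\rho_0$ for a constant $c$. This property passes to $W_2$ limits. It fails for the average of the flows of $(j+c)/\rho$ for two different values of $c$, which is a plan.

The curve in the second assertion is obtained from $\rho_0$ by free motion with an independent standard Gaussian velocity, so the Kantorovich value is zero. We may take $j_0=0$. Suppose that Monge flows with initial velocities $c_n/\rho_0$ have energy tending to zero. Then $[\Id+tc_n/\rho_0]_*\rho_0\to\rho_t$ for every $t$. The integral $\int e^{i(x+c/\rho_0)}\rho_0\ud x$ tends to zero as $|c|\to\infty$, because $1/\rho_0$ has only two critical points. Since $\int e^{ix}\rho_1\ud x\neq0$, the sequence $c_n$ is bounded. For a limit point $c$ we get $[\Id+tc/\rho_0]_*\rho_0=\rho_t$. Two differentiations at $t=0$ give $\partial_x^2(c^2/\rho_0)=\partial_x^2\rho_0$. So $c^2/\rho_0-\rho_0$ is constant, which is false.
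\end{proof}

\subsection{Existence of Monge minimizers}
We begin with free motion.

\begin{theorem}\label{ThmFree}
Let $M=\R^d$, $d\geq2$ and $F=0$. Let $f$ be a probability density on $TM$ that is continuous and positive on a convex open set and zero outside it. Let $D\subset\R$ be countable with $0\in D$. Then $f$ is a mixture of measures $\tilde f$ such that $\rho[\tilde f]_t=\rho[f]_t$ for every $t\in\R$ and $\tilde f_t$ is monokinetic for every $t\in D$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{ThmMain}
Let $M=\T^d$, $d\geq2$, and let $F$ be a force without conjugate points. Let $f$ be a continuous, everywhere positive probability density on $TM$ with $\int\jb v^pf<\infty$ for some $p\geq0$. Let $D\subset[0,1]$ be countable with $0\in D$. Then every narrow neighborhood of $f$ contains a probability measure $\tilde f$ such that
\begin{enumerate}
\item $\rho[\tilde f]_t=\rho[f]_t$ for every $t\in[0,1]$;
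\item $\tilde f_t$ is monokinetic for every $t\in D$;
\item $\int\jb v^p\ud\tilde f<\infty$.
\end{enumerate}
If moreover $f\geq c\jb v^{-m}$ for some $c,m>0$, then $f$ is a mixture of such measures.
\end{theorem}

\begin{proof}[Proofs]
See Appendices \ref{AppSplit} and \ref{AppMain}.
\end{proof}

When $p\geq2$, the trajectories issued from $\tilde f$ form a Monge flow of zero energy. So the Monge problem for $\mathcal E_F$ and the curve $\rho[f]$ has a minimizer.

\subsection{The role of large velocities}
If $f$ has compact support, Theorem \ref{ThmFree} gives Monge flows with bounded velocity. The proof of Theorem \ref{ThmMain}, on the contrary, uses arbitrarily fast particles. In general this cannot be avoided.

\begin{theorem}\label{ThmRigid}
Let $d\geq1$. There is a residual set of potentials $\Phi\in C^\infty([0,1]\times\T^d)$ for which the force $F=\nabla\Phi$ has the following property. If two probability measures $f,\tilde f$ on $TM$ integrate $e^{\alpha|v|}$ for some $\alpha>0$, and $\rho[f]=\rho[\tilde f]$ on $[0,1]$, then $f=\tilde f$.
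\end{theorem}

\begin{proof}
See Appendix \ref{AppRigid}.
\end{proof}

\begin{corollary}
Let $d\geq2$. For a residual subset of the potentials with $\sup\|\nabla_x^2\Phi\|<\pi^2$, the following holds. For every continuous positive probability density $f$ with an exponential velocity moment and every $p<\infty$, the Monge problem for $\mathcal E_{\nabla\Phi}$ and $\rho=\rho[f]$ has a minimizer with initial velocity $u\in L^p(\rho_0)$. Every Monge minimizer satisfies $\int e^{\alpha|u|}\ud\rho_0=\infty$ for all $\alpha>0$.
\end{corollary}

\begin{proof}
Existence follows from Lemma \ref{LemNC} and Theorem \ref{ThmMain}. A minimizer has zero energy, so $\rho[(\Id,u)_*\rho_0]=\rho[f]$. Since $f$ is not monokinetic, Theorem \ref{ThmRigid} gives the second assertion.
\end{proof}

\begin{remark}
Almost every component of a mixture inherits an exponential moment of $f$. So the lower bound in the last assertion of Theorem \ref{ThmMain} cannot be replaced by $f\geq ce^{-\alpha|v|}$.
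\end{remark}

\section{Applications}\label{SecAppl}

\subsection{Cold solutions of the Vlasov--Poisson system}
This system is \eqref{EqVlasov} on $\T^d$ with $F=\pm\nabla\Delta^{-1}(\rho-(2\pi)^{-d})$, where $\rho$ is the density of the solution.

\begin{corollary}
Let $d\geq2$. Consider a continuous positive solution of mass one on $[0,T]$, with smooth density and $T^2\sup\|\nabla_xF\|<\pi^2$. Its initial datum is a narrow limit of monokinetic data, each of which generates a solution with exactly the same density and the same field on $[0,T]$.
\end{corollary}

\begin{proof}
Rescale time and apply Theorem \ref{ThmMain} to the field of the given solution. The new solutions of \eqref{EqVlasov} have the same density, so they generate this same field.
\end{proof}

\subsection{Interpolation along straight lines}

\begin{corollary}
Let $d\geq2$ and let $Y_0,Y_1$ be independent random vectors in $\R^d$ with continuous positive densities. There is a Borel map $T$, injective outside a null set, such that $aY_0+bT(Y_0)$ has the law of $aY_0+bY_1$ for all $a,b\in\R$.
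\end{corollary}

\begin{proof}
Apply Theorem \ref{ThmFree} to the law of $(Y_0,Y_1-Y_0)$ with $D=\{0,1\}$. If $\tilde f=(\Id,u)_*\rho_0$, set $T=\Id+u$. This gives the case $a+b=1$. The others follow by homogeneity and continuity.
\end{proof}

In particular, sample the laws of $(1-t)Y_0+tY_1$ at any set of knots. Then the spline problem of \cite{BGV} has a Monge minimizer that recovers the sampled curve at all times. The example of \cite{Chewi} is a curve of this type in dimension one.

\subsection{Incompressible flows in the ball}
Brenier's model \cite{Br} minimizes the kinetic action among measures on paths with uniform marginals and prescribed endpoints. Its basic example joins $\Id$ to $-\Id$ in the unit ball $B$; see \cite{BFS} for $d=1,2$. In odd dimension, no path of diffeomorphisms joins these two maps.

\begin{corollary}
For every $d\geq2$ there is a Borel map $u$ such that $x\mapsto x\cos t+u(x)\sin t$ preserves the Lebesgue measure on $B\subset\R^d$ for all $t$. On $[0,\pi]$ this flow minimizes the action among all generalized incompressible flows from $\Id$ to $-\Id$.
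\end{corollary}

\begin{proof}
Let $Z$ be the $d\times2$ matrix with columns $x,v$. Take $f$ proportional to $\det(I_2-Z^\top Z)^{-1/2}$ on the convex set $\{\|Z\|<1\}$. Since
\[
\det(I_2-Z^\top Z)=(1-|x|^2)\big(1-v^\top(I_d-xx^\top)^{-1}v\big),
\]
the integral $\int f\ud v$ is finite and constant on $B$. Also, $f$ is invariant under right multiplication of $Z$ by rotations. Hence $x\cos t+v\sin t$ is uniform on $B$ for all $t$, and Theorem \ref{ThmFree} provides $u$.

By Wirtinger's inequality, $\int_0^\pi|\dot\gamma|^2\geq\int_0^\pi|\gamma|^2$ whenever $\gamma(\pi)=-\gamma(0)$, with equality for our paths. The mean of the right-hand side is the same for all incompressible flows.
\end{proof}

\section{Perspectives}

Our flows are invertible at a prescribed countable set of times. We do not know whether they can be made invertible at almost every time. This would give solutions of the pressureless Euler system in the Eulerian formulation of \cite{BGV}. We also do not know whether Theorem \ref{ThmMain} holds in the presence of conjugate points. Finally, our existence results concern curves whose Kantorovich energy $\mathcal E_F$ is zero. For a general smooth positive curve and $d\geq2$ we only prove that the two infima agree.

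\appendix

\section{A splitting procedure and the proof of Theorem \ref{ThmFree}}\label{AppSplit}

In this appendix $d\geq2$. Fix an open set $\Omega\subset TM$ and a continuous positive probability density $f$ on $\Omega$. Let $\mathcal G$ be the space of continuous functions $g$ on $\Omega$ with $\|g\|_{\mathcal G}=\sup|g|/f<\infty$. Let $\mathcal G_+$ be the open subset on which $\inf g/f>0$.

\begin{definition}[Flexible sets]
A set $\mathcal U\subset\mathcal G$ of functions of integral one is flexible if, for every $g\in\mathcal U$ and every wave $(w_\lambda)$ in $\Omega$, there are $h_\lambda\to0$ in $\mathcal G$ such that $g\pm(w_\lambda+h_\lambda)\in\mathcal U$ for all large $\lambda$.
\end{definition}

For a probability measure $g$ on $TM$, set
\[
\mathcal S(g)=\inf_u\int\min(|v-u(x)|,1)\ud g ,
\]
where $u$ ranges over Borel maps. By Lusin's theorem continuous maps suffice, so $\mathcal S$ is upper semicontinuous. If $\mathcal S(g)=0$, then $v$ is a limit in probability of functions of $x$, and $g$ is monokinetic.

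\begin{lemma}\label{LemSplit}
Let $\mathcal U$ be flexible, $g\in\mathcal U\cap\mathcal G_+$ and $0<\varepsilon<1$. Then $g$ is a finite convex combination $\sum\theta_lg_l$ of elements of $\mathcal U\cap\mathcal G_+$ with $\sum\theta_l\,\mathcal S(g_l)\leq4\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\bar g\in C_c^\infty(\Omega)$ with $0\leq\bar g<g$ and $\int(g-\bar g)<\varepsilon$. Choose $\beta_0\in C_c^\infty(\R^d)$ nonnegative with $\sum_{i\in\Z^d}\beta_0(\cdot-i)=1$. Put $\beta=\delta^{-d}\beta_0(\cdot/\delta)$, which has integral one, and $p_i(x)=\delta^d\bar g(x,\delta i)$. As $\delta\to0$, the finite sum $\sum p_i(x)\beta(v-\delta i)$ converges uniformly to $\bar g$, and its support stays in a compact subset of $\Omega$. For small $\delta$ we therefore have $\supp\beta\subset B(0,\varepsilon)$ and
\begin{equation}\label{EqForm}
g=r+\sum_ip_i(x)\beta(v-\delta i),\qquad r\in\mathcal G_+,\qquad\int r<\varepsilon ,
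\end{equation}
with $p_i\geq0$ smooth and $\supp p_i\times(\delta i+\supp\beta)\subset\Omega$. Fix $\delta$, and let $P=\sum p_i$ and $\bar P=\sup P$. All the densities below have the form \eqref{EqForm}, with the same $P$ and with supports of the $p_i$ that do not increase.

Take $u(x)=\delta i$, where $i$ maximizes $p_i(x)$. This gives $\mathcal S(g)\leq2\varepsilon+\sum_{i\neq j}\int\sqrt{p_ip_j}$. By H\"older's inequality there is $\kappa>0$ such that $\mathcal S(g)\leq3\varepsilon$ whenever $\int(p_ip_j)^2<\kappa$ for all $i\neq j$. In that case we call $g$ finished.

If $g$ is not finished, pick $i\neq j$ with $\int(p_ip_j)^2\geq\kappa$. Since $d\geq2$, there is $\xi\in\Z^d\setminus\{0\}$ orthogonal to $i-j$. Take the wave with $q=p_ip_j/\bar P$, $v'=\delta i$ and $v''=\delta j$, and write $g$ as the average of $g\pm(w_\lambda+h_\lambda)$. In \eqref{EqForm} this replaces
\[
r\ \text{ by }\ r\pm h_\lambda,\qquad p_i\ \text{ by }\ p_i\pm q\cos(\lambda\xi\cdot x),\qquad p_j\ \text{ by }\ p_j\mp q\cos(\lambda\xi\cdot x).
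\]
We have $q\leq\min(p_i,p_j)$, and $\int h_\lambda=0$ because $\int w_\lambda=0$. So for large $\lambda$ both functions belong to $\mathcal U\cap\mathcal G_+$ and have the form \eqref{EqForm}. The average of $\sum_l\int p_l^2$ increases by $2\int q^2\cos^2(\lambda\xi\cdot x)$, which is at least $\kappa/(2\bar P^2)$ for large $\lambda$.

Repeat this operation on all unfinished pieces. The quantity $\sum_l\int p_l^2$ never exceeds $\int P^2$. Hence the total weight of the unfinished pieces after $n$ rounds is summable in $n$. We stop when it is less than $\varepsilon$, and use $\mathcal S\leq1$ on those pieces.
\end{proof}

\begin{proposition}\label{PropPure}
Let $f\in\mathcal U\subset\mathcal G$, and let $(S_j)$ be a countable family of volume preserving diffeomorphisms of $TM$. Assume that each set $\{g\circ S_j^{-1}:g\in\mathcal U\}$ is flexible, relative to the density $f\circ S_j^{-1}$ on $S_j(\Omega)$. Then $f$ is a mixture of probability measures $\tilde f$ on $\Omega$ that are narrow limits of positive elements of $\mathcal U$ and for which every $[S_j]_*\tilde f$ is monokinetic. These measures can be taken in any given narrow neighborhood of $f$.
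\end{proposition}

\begin{proof}
Let $(j_n)$ take every index infinitely often. At step $n$, apply Lemma \ref{LemSplit} in the coordinates $S_{j_n}$ to each piece obtained so far. This defines a martingale $(g^n)$, with respect to finite $\sigma$-algebras $\mathcal F_n$, such that
\[
g^0=f,\qquad g^n\in\mathcal U\cap\mathcal G_+,\qquad\mathbb E\,\mathcal S([S_{j_n}]_*g^n)\leq1/n .
\]
Apply the martingale convergence theorem to a countable dense set of test functions in $C_0(\Omega)$. Almost surely $g^n$ converges vaguely to a measure $\tilde f$ of mass at most one, and $\mathbb E[\tilde f\,|\,\mathcal F_n]=g^n$. In particular $\mathbb E\tilde f=f$. So $\tilde f$ has mass one almost surely, and the convergence is narrow.

Since $\mathcal S$ is an infimum of linear functionals, $\mathbb E\,\mathcal S([S_j]_*\tilde f)\leq\mathbb E\,\mathcal S([S_j]_*g^n)$ for all $j$ and $n$. The left-hand side is therefore zero.

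For the last assertion, add to the definition of $\mathcal U$ finitely many conditions $|\int\psi_l\,(g-f)|<\varepsilon$, with $\psi_l$ bounded and continuous. Flexibility is preserved, by the Riemann--Lebesgue lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFree}]
Let $\Omega$ be the convex open set of the statement, and let $\mathcal U$ consist of all $g\in\mathcal G$ with $\rho[g]=\rho[f]$ on $\R$. Given a wave \eqref{EqWave}, put
\[
\zeta=v''-v',\qquad A(x,v)=q(x)\int_0^1\beta(v-v'-\theta\zeta)\ud\theta .
\]
Then $\zeta\cdot\nabla_vA=a$, and $A\in C_c^\infty(\Omega)$ by convexity. John's operator
\[
J=(\xi\cdot\nabla_x)(\zeta\cdot\nabla_v)-(\zeta\cdot\nabla_x)(\xi\cdot\nabla_v)
\]
is symmetric and annihilates every function of the form $\phi(x+tv)$. Hence
\[
g_\lambda=\lambda^{-1}|\xi|^{-2}J\big(A\sin(\lambda\xi\cdot x)\big)
\]
satisfies $\rho[g_\lambda]=0$. Since $\xi\cdot\zeta=0$, we have $g_\lambda=w_\lambda+O(1/\lambda)$, with support in $\supp A$. So $\mathcal U$ is flexible. The same argument applies after composition with $S_{0,t}^{-1}$, because $S_{0,t}(\Omega)$ is convex. We conclude by Proposition \ref{PropPure} with the family $(S_{0,t})_{t\in D}$, since the constraint passes to narrow limits.
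\end{proof}

\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}

We first make the density of a wave smaller than any given power of its frequency. We then remove the remaining error with a correction that decays polynomially in $v$. Finally we modify $f$, without changing its density, so that it dominates such corrections.

\subsection{Preliminaries}
Let $\ddot z(t)$ be the spatial mean of $F(t,\cdot)$, with $z(0)=\dot z(0)=0$. Replacing $x$ by $x-z(t)$, we may assume that $F$ has zero spatial mean. Extend $F$ smoothly, with zero mean and with support in $(-1,2)\times\T^d$. Define the mean velocity
\[
W(t,r,x,v)=\int_0^1U_{t,t+\theta r}(x,v)\ud\theta,\qquad\text{so that}\quad X_{t,t+r}=x+rW .
\]
Condition \eqref{EqNC} says that $(\partial_vW)^{-1}$ is bounded for $t,t+r\in[0,1]$. Along a fixed trajectory, $\partial_vW$ is Lipschitz in $(t,r)$, with a constant depending only on $\sup\|\nabla_xF\|$. So the bound persists for $t,t+r\in I=[-3\delta,1+3\delta]$, for some $\delta\in(0,1/3)$.

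Since $W-v$ is bounded, $v\mapsto W$ is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism. Denote its inverse by $w\mapsto V(t,r,x,w)$. Both maps are the identity when $r=0$. For a function $g$ on $TM$,
\begin{equation}\label{EqChange}
\int g(S_{t,t+r}(x,v))\ud v=\int g\big(x+rw,\,U_{t,t+r}(x,V)\big)\det\partial_wV\ud w .
\end{equation}

\subsection{Waves with small density}

\begin{lemma}\label{LemWKB}
Let $s\in[0,1]$, $n\in\mathbb N$, and let $(w_\lambda)$ be a wave with amplitude $a$. There are smooth functions $g_\lambda$, supported in $\supp a$ and of integral zero, such that $g_\lambda-w_\lambda\to0$ uniformly and $\rho[g_\lambda\circ S_{0,s}]\to0$ in $C^n(I\times\T^d)$.
\end{lemma}

\begin{proof}
Let $b\in C_c^\infty(TM)$ and $r=s-t$. By \eqref{EqChange}, the solution of \eqref{EqVlasov} that equals $b\,e^{i\lambda\xi\cdot x}$ at time $s$ has, at time $t$, the density
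\[
e^{i\lambda\xi\cdot x}\int B[b](r,x,w)\,e^{i\lambda r\xi\cdot w}\ud w .
\]
Here $B[b]$ is smooth, independent of $\lambda$ and compactly supported in $w$. Its Taylor coefficients at $r=0$ have the form $B_jb$, where the $B_j$ are differential operators and $B_0=\Id$.

Expand $B[b]$ to order $n$ in $r$, with a remainder divisible by $r^{n+1}$. Integration by parts replaces each factor $r$ by the operator $\lambda^{-1}\mathcal D$, where $\mathcal D=i|\xi|^{-2}\xi\cdot\nabla_w$. With $L_j=\mathcal D^jB_j$, we may thus replace $B[b]$ in the integral by
\[
\sum_{j=0}^n\lambda^{-j}L_jb+O(\lambda^{-n-1}).
\]
The bound on the remainder holds for all its derivatives in $(r,x,w)$, and its support lies in a fixed compact set.

Set $a_0=a$, $a_l=-\sum_{j=1}^lL_ja_{l-j}$ and $b_\lambda=\sum_{l=0}^n\lambda^{-l}a_l$. Each $a_l$ is supported in $\supp a$ and has zero integral in $v$. The density associated with $b_\lambda$ is
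\[
e^{i\lambda\xi\cdot x}\int\big(a(x,w)+O(\lambda^{-n-1})\big)e^{i\lambda r\xi\cdot w}\ud w .
\]
The contribution of $a$ vanishes, because $\xi\cdot v'=\xi\cdot v''$. The rest is $O(1/\lambda)$ in $C^n$. Take $g_\lambda=\operatorname{Re}(b_\lambda e^{i\lambda\xi\cdot x})$.
\end{proof}

\subsection{Exact correction}
Let $\mathcal Z$ be the closure in $C^\infty(I\times\T^d)$ of the set of densities $\rho[g]$ with $g\in C_c^\infty(TM)$ and $\int g=0$.

\begin{proposition}\label{PropRange}
For every integer $m>d$ there are $C$ and $n$ with the following property. For each $e\in\mathcal Z$ there is a continuous function $h$ on $TM$ with
\[
\rho[h]=e\ \text{ on }[0,1]\times\T^d,\qquad|h|\leq C\,\|e\|_{C^n(I\times\T^d)}\,\jb v^{-m}.
\]
\end{proposition}

\begin{proof}
We work with complex functions and take real parts at the end.

\emph{Step 1: one datum for each Fourier mode.} Choose $c_1\in C_c^\infty(-\delta,1+\delta)$ equal to $1$ on $[0,1]$. Choose $c_2\in C_c^\infty(-3\delta,1+3\delta)$ equal to $1$ on $[-2\delta,1+2\delta]$. Let $\chi$ be a radial Schwartz function such that $\hat\chi(\eta)=\int\chi(w)e^{i\eta\cdot w}\ud w$ is supported in $B(0,\delta)$ and has integral one on lines through the origin.

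For $k\in\Z^d\setminus\{0\}$, pick a unit vector $\theta_k$ with rationally independent coordinates and $k\cdot\theta_k\geq|k|/2$. For $\tau\in\Z$ set
\[
\Lambda=|k|+|\tau|,\qquad v_0=-\frac{\tau\,\theta_k}{k\cdot\theta_k},\qquad\text{so that}\quad k\cdot v_0+\tau=0,\quad|v_0|\leq2\Lambda .
\]
Define
\[
g_{k,\tau}=|k|\int c_2(s)\,\chi(U_{0,s}-v_0)\,e^{i(k\cdot X_{0,s}+\tau s)}\ud s .
\]
This function has integral zero, because $S_{0,s}$ preserves volume and $k\neq0$. Moreover
\begin{equation}\label{EqSize}
|g_{k,\tau}|\leq C|k|\jb{v-v_0}^{-m}\leq C\Lambda^{m+1}\jb v^{-m}.
\end{equation}

We compute its density in the frame moving with velocity $v_0$, where the force is $\bar F(t,y)=F(t,y+tv_0)$. Bars denote the objects associated with $\bar F$. The bound on $(\partial_vW)^{-1}$ is the same in this frame. By \eqref{EqDensity} and \eqref{EqChange},
\begin{align}
\rho[g_{k,\tau}](t,y+tv_0)&=|k|\iint c_2(s)\,\chi(\bar U_{t,s}(y,v))\,e^{ik\cdot\bar X_{t,s}(y,v)}\ud v\ud s\label{EqFirst}\\
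&=e^{ik\cdot y}\,|k|\iint c_2(t+r)\,P(t,r,y,w)\,e^{irk\cdot w}\ud w\ud r,\notag
\end{align}
where $P=\chi(\bar U_{t,t+r}(y,\bar V))\det\partial_w\bar V$. If $P$ is replaced by $\chi(w)$, the last expression equals $e^{ik\cdot y}$ for $t\in\supp c_1$. Therefore
\begin{equation}\label{EqError}
E_{k,\tau}(t,x):=c_1(t)\big(\rho[g_{k,\tau}](t,x)-e^{i(k\cdot x+\tau t)}\big)=e^{i(k\cdot x+\tau t)}\,b(t,x-tv_0),
\end{equation}
where $b=b_{k,\tau}$ is given by
\[
b(t,y)=c_1(t)\,|k|\iint c_2(t+r)\,\big(P-\chi(w)\big)\,e^{irk\cdot w}\ud w\ud r .
\]

\emph{Step 2: bounds on $b$.} We claim that, with constants independent of $(k,\tau)$,
\begin{equation}\label{EqBounds}
|\partial_t^j\partial_y^\alpha b|\leq C_{j,\alpha}\,\Lambda^{(j-1)_+},\qquad\text{and}\qquad\|b\|_\infty\to0\ \text{ as }\Lambda\to\infty .
\end{equation}

Call a family of maps \emph{tame} if each derivative of positive order containing $j$ differentiations in the time variables is bounded by $C\Lambda^{(j-1)_+}\jb v^C$. We have $|\partial_t^j\partial_y^\alpha\bar F|\leq C\Lambda^j$. By Gronwall's lemma, the derivatives of $\bar S_{t,s}$ in $(y,v)$ are uniformly bounded. The identities
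\[
\partial_s\bar S_{t,s}=(\bar U_{t,s},\bar F(s,\bar X_{t,s})),\qquad\partial_t\bar S_{t,s}=-\big(v\cdot\nabla_y+\bar F(t,y)\cdot\nabla_v\big)\bar S_{t,s}
\]
contain no time derivative of $\bar F$. Differentiating them shows, by induction on $j$, that $\bar S$ is tame. Hence $\bar W$ is tame.

Since $(j_1-1)_++(j_2-1)_+\leq(j_1+j_2-1)_+$, the chain rule preserves these bounds. Implicit differentiation then shows that $\bar V$ is tame. Finally, $\bar U_{t,t+r}(y,\bar V)-w$ is bounded and $\chi$ is a Schwartz function, so
\begin{equation}\label{EqP}
|\partial^j_{t,r}\partial^\alpha_{y,w}P|\leq C\Lambda^{(j-1)_+}\jb w^{-d-1}.
\end{equation}
Integration by parts in $w$ gains a factor $\jb{rk}^{-3}$, and $|k|\int\jb{rk}^{-3}\ud r$ does not depend on $k$. This proves the first part of \eqref{EqBounds}.

Next, $P=\chi(w)$ when $r=0$. So \eqref{EqP} with $j=1$ gives $|\partial_w^\alpha(P-\chi)|\leq C|r|\jb w^{-d-1}$, and
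\[
\|b\|_\infty\leq C|k|\int|r|\jb{rk}^{-3}\ud r\leq C/|k| .
\]
It remains to treat a fixed $k$ and $|\tau|\to\infty$. In that case $|\ell\cdot v_0|\to\infty$ for every $\ell\in\Z^d\setminus\{0\}$, by the choice of $\theta_k$. Writing $F=\sum_{\ell\neq0}F_\ell(t)e^{i\ell\cdot x}$, we have
\[
\bar U_{t,s}-v=\sum_{\ell\neq0}\int_t^sF_\ell(\sigma)\,e^{i\ell\cdot\bar X_{t,\sigma}}\,e^{i\sigma\ell\cdot v_0}\ud\sigma .
\]
Each term tends to zero after one integration by parts, and the series is dominated. So $\bar S$ converges to the free flow, uniformly for bounded $v$. Dominated convergence in \eqref{EqFirst} gives $\|b\|_\infty\to0$.

\emph{Step 3: the error is compact.} Let $K=m+1$. Let $\mathcal W$ be the Banach space of series
\[
e=\sum_{k\neq0,\ \tau\in\Z}e_{k,\tau}\,e^{i(k\cdot x+\tau t)},\qquad\|e\|_{\mathcal W}=\sum|e_{k,\tau}|\,(|k|+|\tau|)^K<\infty .
\]
The function $E_{k,\tau}$ has zero spatial mean, and its support in time lies in $(-\pi,\pi)$. We regard it as an element of $\mathcal W$.

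Write $b=\sum_\ell b_\ell(t)e^{i\ell\cdot y}$, and let $\mathcal F$ be the Fourier transform in time. By \eqref{EqError}, the coefficient of $E_{k,\tau}$ at $(k+\ell,\tau')$ is $\frac1{2\pi}\mathcal Fb_\ell(\sigma)$, with $\sigma=\tau'-\tau+\ell\cdot v_0$. Its weight satisfies
\[
(|k+\ell|+|\tau'|)^K\leq C\jb\ell^K(\Lambda^K+|\sigma|^K).
\]
For $\psi\in C_c^\infty(-\pi,\pi)$ and $\sigma_0\in\R$, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{\sigma\in\sigma_0+\Z}|\mathcal F\psi(\sigma)|\leq C\,\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^1}^{1/2}.
\]
Apply this to $\psi=b_\ell$ and to $\psi=\Lambda^{-K}\partial_t^Kb_\ell$. By \eqref{EqBounds}, both have $H^1$ norm at most $C_N\jb\ell^{-N}$ for every $N$. Their $L^2$ norms are at most $C\|b\|_\infty$ and $C/\Lambda$ respectively. Summing over $\ell$, we obtain
\[
\|E_{k,\tau}\|_{\mathcal W}\leq C\Lambda^K\big(\|b\|_\infty^{1/2}+\Lambda^{-1/2}\big)=o(\Lambda^K).
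\]
Since $\mathcal W$ is a weighted $\ell^1$ space, the operator $Ee=\sum e_{k,\tau}E_{k,\tau}$ is a norm limit of operators of finite rank. Hence it is compact on $\mathcal W$.

\emph{Step 4: conclusion.} Let $\mathcal G_m$ be the space of continuous functions on $TM$ with norm $\sup\jb v^m|h|<\infty$. By \eqref{EqSize}, the operator $Qe=\sum e_{k,\tau}g_{k,\tau}$ is bounded from $\mathcal W$ to $\mathcal G_m$. By \eqref{EqError},
\[
\rho[Qe]=(\Id+E)e\qquad\text{on }[0,1]\times\T^d .
\]
Let $\mathcal W'$ be the subspace of those $e\in\mathcal W$ that agree on $[0,1]\times\T^d$ with $\rho[h]$ for some $h\in\mathcal G_m$. It contains the range of $\Id+E$, which is closed and has finite codimension. So $\mathcal W'$ is closed, and it is the topological direct sum of this range and a finite dimensional space. Use the open mapping theorem on the first summand and a basis on the second. Then every $e\in\mathcal W'$ has a preimage with $\|h\|_{\mathcal G_m}\leq C\|e\|_{\mathcal W}$.

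Finally, $\|c_1e\|_{\mathcal W}\leq C\|e\|_{C^n}$ for $e\in\mathcal Z$ and $n=K+d+2$. Since $\mathcal W'$ is closed, $c_1e\in\mathcal W'$ for all $e\in\mathcal Z$.
\end{proof}

\subsection{Creating a tail}

\begin{lemma}\label{LemTail}
For every integer $m>d$ there is a continuous function $g_*$ on $TM$ such that $\rho[g_*]=0$ on $[0,1]$ and $\jb v^mg_*(x,v)\to1$ as $|v|\to\infty$, uniformly in $x$.
\end{lemma}

\begin{proof}
The force vanishes for $t\leq-1$. For $t\in I$, the incoming velocity
\[
U^{\rm in}(t,x,v)=U_{t,-1}(x,v)=U_{t,t-3}(x,v)
\]
is constant along trajectories. It equals $\dot z(-3)$, where $\ddot z(r)=F(t+r,z(r))$ and $(z,\dot z)(0)=(x,v)$. In this equation $t$ is only a parameter of the force. By Gronwall's lemma, $U^{\rm in}-v$ and all its derivatives in $(t,x)$ are therefore bounded uniformly in $v$.

Let $\psi\in C_c^\infty(\R^d)$ equal $1$ near the origin. Put $g_1=\jb{U^{\rm in}}^{-m}$ and $g_1^R=\psi(U^{\rm in}/R)\,g_1$, both evaluated at $t=0$. Then
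\[
\rho[g_1](t,x)=\int\jb{U^{\rm in}(t,x,v)}^{-m}\ud v ,
\]
and similarly for $g_1^R$. By dominated convergence, $\rho[g_1^R]\to\rho[g_1]$ in $C^\infty(I\times\T^d)$.

Fix $g_2\in C_c^\infty(TM)$ with $\int g_2=\int g_1$. Subtracting from $g_1^R$ the multiple of $g_2$ with the same integral, we see that $\rho[g_1-g_2]\in\mathcal Z$. Proposition \ref{PropRange} with exponent $m+1$ gives $h=O(\jb v^{-m-1})$ with this density on $[0,1]$. Take $g_*=g_1-g_2-h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Suppose first that $f\geq c\jb v^{-m}$. We may take $m>d$ to be an integer. Let $\Omega=TM$, and let $\mathcal U$ consist of all $g\in\mathcal G$ with $\rho[g]=\rho[f]$ on $[0,1]$. Let $n$ be given by Proposition \ref{PropRange}.

Fix $s\in D$ and a wave $(w_\lambda)$, and take $g_\lambda$ from Lemma \ref{LemWKB}. Proposition \ref{PropRange} gives continuous functions $\tilde h_\lambda$ with $\rho[\tilde h_\lambda]=\rho[g_\lambda\circ S_{0,s}]$ on $[0,1]$ and $\sup\jb v^m|\tilde h_\lambda|\to0$. Set
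\[
h_\lambda=g_\lambda-w_\lambda-\tilde h_\lambda\circ S_{s,0}.
\]
Then $(w_\lambda+h_\lambda)\circ S_{0,s}$ has zero density on $[0,1]$. Moreover $\sup|h_\lambda|/f_s\to0$, because $g_\lambda-w_\lambda$ has support in a fixed compact set and $f\geq c\jb v^{-m}$. So Proposition \ref{PropPure} applies with the family $(S_{0,s})_{s\in D}$. It represents $f$ as a mixture of measures that lie in the given neighborhood and satisfy (1) and (2). Almost all of them satisfy (3), since their expectation does.

For a general $f$, apply Lemma \ref{LemTail} with $m>p+d$. The function $f$ is bounded below on bounded sets of velocities. So for small $\varepsilon>0$, the function $f+\varepsilon g_*$ is a probability density bounded below by a positive multiple of $\jb v^{-m}$. It has the same curve of densities as $f$, it has a moment of order $p$, and it tends to $f$ in $L^1$ as $\varepsilon\to0$. We apply the first case to it.
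\end{proof}

\section{Proof of Theorem \ref{ThmDensity}}\label{AppDensity}

Fix an integer $k>d/2+1$ and let $Y=H^2(0,1;H^k(\T^d))$. For a measure $\nu$ on $\mathcal H$, write $\rho^\nu_t=[e_t]_*\nu$.

Call $\nu$ \emph{elementary} if $\nu=\Gamma_*f$, with $f$ and $\Gamma$ as follows. The probability density $f$ is smooth, and it is positive exactly on $\Omega=\T^d\times\bigcup B_l$, where the $B_l$ are finitely many disjoint open balls. The map $\Gamma:\Omega\to\mathcal H$ is
\[
\Gamma(x,v)(t)=x+tv+z_l(t)\qquad\text{for }v\in B_l ,
\]
where the $z_l$ are smooth and vanish on some interval $[0,2t_*]$ with $t_*>0$. Let $\mu\in\Pi(\rho)$.

\emph{Step 1: there are elementary measures $\nu_n\to\mu$ with $\rho^{\nu_n}\to\rho$ in $Y$. If $\mu$ has bounded support, their supports are uniformly bounded.}

Let $\eta$ be the heat kernel on $\T^d$ at a small time. Translating the paths of $\mu$ by an independent vector of law $\eta$ changes $\mu$ little in $W_2$ and $\rho$ little in $Y$.

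Fix $\eta$. The map that sends $\gamma$ to the function $\eta(x-\gamma(t))$ is continuous from $\mathcal H$ to $Y$, and its norm is at most $C(1+\|\dot\gamma\|_{H^1}^2)$. By uniform integrability, $\nu\mapsto\eta*\rho^\nu$ is continuous from $\mathcal P_2(\mathcal H)$ to $Y$.

Approximate $\mu$ by a measure carried by finitely many smooth paths that are affine near $t=0$ and have distinct initial velocities. Add to these paths an independent term $tw$, where $w$ has a smooth density that is positive exactly on a small ball. Then translate by a vector of law $\eta$. The result is elementary, and the continuity above gives the claim. If $\mu$ has bounded support, all the paths can be chosen within a fixed distance of it.

\emph{Step 2: we may assume that $\mu$ has bounded support.}

Choose $\theta_n\to0$ with $\|\rho-\rho^{\nu_n}\|_Y/\theta_n\to0$, and set $\sigma^n=\rho^{\nu_n}+(\rho-\rho^{\nu_n})/\theta_n$. These smooth curves converge to $\rho$ in $Y$, so they are uniformly positive for large $n$. The fields
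\[
u^n=(\sigma^n)^{-1}\nabla(-\Delta)^{-1}\partial_t\sigma^n
\]
transport $\sigma^n$ and are bounded in $H^1(0,1;H^k)$. So $\partial_tu^n+u^n\cdot\nabla u^n$ is bounded in $L^2(0,1;L^\infty)$. The flows of the $u^n$ thus define measures $\nu_n'$ with marginals $\sigma^n$, carried by a fixed bounded subset of $\mathcal H$. The measures $(1-\theta_n)\nu_n+\theta_n\nu_n'$ belong to $\Pi(\rho)$, have bounded support, and converge to $\mu$.

\emph{Step 3: in Step 1, the densities $f$ can be replaced by monokinetic measures on $\Omega$.}

Let $\nu=\Gamma_*f$ be elementary and $\varepsilon>0$. Let $\mathcal U$ consist of all $g\in\mathcal G$ of integral one with $\|\rho^{\Gamma_*g}-\rho^\nu\|_Y<\varepsilon$. Given a wave in $\Omega$, take $g_\lambda=\operatorname{Re}(b_\lambda e^{i\lambda\xi\cdot x})$ from Lemma \ref{LemWKB}, with $F=0$, $s=0$ and $n=k+2$.

On $[0,2t_*]$, the curve $\rho^{\Gamma_*g_\lambda}$ is the free density of $g_\lambda$, so it tends to zero in $C^{k+2}$. On $[t_*,1]$ it is the real part of
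\[
\sum_l\int_{B_l}b_\lambda(x-tv-z_l(t),v)\,e^{i\lambda\xi\cdot(x-tv-z_l(t))}\ud v .
\]
The $b_\lambda$ are bounded in $C_c^\infty(\Omega)$. Repeated integration by parts in $v$ shows that this sum tends to zero with all its derivatives. So $\mathcal U$ is flexible.

Proposition \ref{PropPure} gives a monokinetic probability measure $\tilde f$ on $\Omega$, as close to $f$ as we wish. Since $\Gamma$ is continuous and bounded, we can arrange that $W_2(\Gamma_*\tilde f,\nu)\leq\varepsilon$. Balls of $Y$ are weakly compact, so $\|\rho^{\Gamma_*\tilde f}-\rho^\nu\|_Y\leq\varepsilon$. Under $\Gamma_*\tilde f$, the path is a Borel function of its starting point.

\emph{Step 4: exact marginals.}

We now have measures $\tilde\nu_n\to\mu$ with uniformly bounded supports. Each is a Monge flow for its own marginals $\tilde\rho^n$, and $\tilde\rho^n\to\rho$ in $Y$. Consider the map
\[
(t,\phi)\longmapsto\rho_t(\Id+\nabla\phi)\det(I_d+\nabla^2\phi)-\rho_t .
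\]
Since $\rho$ is smooth, this is a smooth map from $[0,1]\times H^{k+2}$ to $H^k$ near $\phi=0$, both spaces being restricted to functions of mean zero. Its derivative in $\phi$ at $0$ is the isomorphism $\dv(\rho_t\nabla\,\cdot\,)$. The implicit function theorem and the compactness of $[0,1]$ give a smooth inverse $\Theta(t,e)$, defined for small $e\in H^k$, with $\Theta(t,0)=0$.

For large $n$, the map $\Psi^n_t=\Id+\nabla\Theta(t,\tilde\rho^n_t-\rho_t)$ is a diffeomorphism that sends $\tilde\rho^n_t$ to $\rho_t$. By the chain rule, $\Psi^n-\Id\to0$ in $H^2(0,1;H^{k+1})$, and $H^{k+1}\subset C^2$. Hence the maps $\gamma\mapsto(t\mapsto\Psi^n_t(\gamma(t)))$ converge to the identity uniformly on bounded subsets of $\mathcal H$. The images of $\tilde\nu_n$ under these maps belong to $\Pi(\rho)$ and converge to $\mu$. They are Monge flows because $\Psi_0^n$ is invertible. \qed

\section{Proof of Theorem \ref{ThmRigid}}\label{AppRigid}

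The idea is to perturb the potential by a small term that oscillates quickly in time. The response of the density then reveals the velocity moments one after the other.

Fix $\alpha>0$ and let $\mathcal B$ be the set of signed measures $g$ on $TM$ with $\int e^{\alpha|v|}\ud|g|\leq1$. It is compact and metrizable for the vague topology. Integrals of continuous functions of polynomial growth are continuous on it. Let $\mathcal N(\Phi)$ be the set of $g\in\mathcal B$ whose density vanishes on $[0,1]$ for the force $\nabla\Phi$. It suffices to show that $\mathcal N(\Phi)=\{0\}$ on a residual set, and then to intersect these sets over $\alpha=1,\frac12,\frac13,\dots$

\emph{Step 1: a residual set.} We use the argument of Fort \cite{Fort}. Trajectories depend continuously on $\Phi$, uniformly in the initial state. So for every closed $O\subset\mathcal B$, the set $\{\Phi:\mathcal N(\Phi)\cap O\neq\emptyset\}$ is closed. Let $O$ run over the closures of a countable base, and let $\mathcal R$ be the complement of the union of the boundaries of these closed sets. Then $\mathcal R$ is residual and has the following property:
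\begin{itemize}
\item[$(*)$] if $\Phi\in\mathcal R$ and $g\in\mathcal N(\Phi)$, then each neighborhood of $g$ meets $\mathcal N(\Phi')$ for all $\Phi'$ close enough to $\Phi$.
\end{itemize}

We prove by induction on $n$ the following statement:
\begin{itemize}
\item[$(H_n)$] for all $\Phi\in\mathcal R$, $g\in\mathcal N(\Phi)$ and $t\in[0,1]$, the measure $g_t$ annihilates every polynomial in $v$ of degree at most $n$ with continuous coefficients in $x$.
\end{itemize}
This will finish the proof. Indeed, for each $\ell\in\Z^d$, the function $\eta\mapsto\int e^{i(\ell\cdot x+\eta\cdot v)}\ud g$ is then analytic with zero Taylor series, so $g=0$. The statement $(H_0)$ holds by definition.

\emph{Step 2: the perturbation.} Assume $(H_{n-1})$. Fix $\Phi\in\mathcal R$, $g\in\mathcal N(\Phi)$, and real functions $\Psi\in C^\infty(\T^d)$ and $\phi\in C_c^\infty((0,1)\times\T^d)$. Put $F=\nabla\Phi$ and $G=\nabla\Psi$. Let $\gamma$ be the trajectory of $F$ with initial state $(x,v)$. The functional
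\[
\mathcal L(g')=\int_{TM}\int_0^1\nabla\phi(t,\gamma)\cdot\nabla^nG(\gamma)[\dot\gamma,\dots,\dot\gamma]\ud t\ud g'
\]
is continuous on $\mathcal B$. We claim that $\mathcal L(g)=0$.

Suppose not. By $(*)$, there are $K\geq n+3$ and $c>0$ such that every $\Phi'$ with $\|\Phi'-\Phi\|_{C^{K-1}}<c$ admits some $g'\in\mathcal N(\Phi')$ with $|\mathcal L(g')|\geq c$. For large $\omega$, put $\varepsilon=\omega^{-K}$. Since $\mathcal R$ is dense, we can choose $\Phi^\omega\in\mathcal R$ with
\[
\|\Phi^\omega-\Phi-2\varepsilon\cos(\omega t)\Psi\|_{C^K}\leq\varepsilon^2 .
\]
Then $\Phi^\omega\to\Phi$ in $C^{K-1}$, so there is $g^\omega\in\mathcal N(\Phi^\omega)$ with $|\mathcal L(g^\omega)|\geq c$.

By Gronwall's lemma, the trajectories of $\nabla\Phi^\omega$ satisfy $\gamma^\omega=\gamma+\varepsilon y+O(\varepsilon^2)$ in $C^1$, where
\[
\ddot y-\nabla F(t,\gamma)\,y=2\cos(\omega t)\,G(\gamma),\qquad y(0)=\dot y(0)=0 .
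\]
This estimate is uniform in $(x,v)$ and $\omega$, and $y$ is uniformly bounded in $C^1$.

Since $g^\omega\in\mathcal N(\Phi^\omega)$, we have $\iint e^{-i\omega t}\phi(t,\gamma^\omega)\ud t\ud g^\omega=0$. Integration by parts gives $\int e^{-i\omega t}\phi(t,\gamma)\ud t=O(\omega^{-2K}\jb v^{2K})$. All moments are bounded on $\mathcal B$, so
\begin{equation}\label{EqLinear}
\iint e^{-i\omega t}\,\nabla\phi(t,\gamma)\cdot y\ud t\ud g^\omega=O(\varepsilon).
\end{equation}

\emph{Step 3: expansion of the response.} Let $L=\partial_t+v\cdot\nabla_x+F\cdot\nabla_v$. Define $G_{-1}=0$, $G_0=G$ and
\[
G_j=-2LG_{j-1}-(L^2-\nabla F)G_{j-2}\qquad(j\geq1).
\]
By induction, $G_j(t,x,v)$ is a polynomial in $v$ of degree at most $j$. Its part of degree $j$ is $(-1)^j(j+1)\nabla^jG[v,\dots,v]$. Substituting in the equation for $y$ and using Gronwall's lemma, we find
\[
y=2\operatorname{Re}\Big(e^{i\omega t}\sum_{j=0}^{n+2}(i\omega)^{-j-2}G_j(t,\gamma,\dot\gamma)\Big)+y_0+O\big(\omega^{-n-3}\jb v^C\big).
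\]
Here $y_0$ solves the homogeneous equation, with initial data $O(\jb v^C)$. Each time derivative of $y_0$ is bounded by a power of $\jb v$, uniformly in $\omega$.

In \eqref{EqLinear}, the term $y_0$ and the complex conjugate term carry the phases $e^{-i\omega t}$ and $e^{-2i\omega t}$. By integration by parts they contribute $O(\omega^{-N})$ for every $N$. Since $\varepsilon\leq\omega^{-n-3}$, we obtain
\[
\sum_{j=0}^n(i\omega)^{-j-2}\iint(\nabla\phi\cdot G_j)(t,\gamma,\dot\gamma)\ud t\ud g^\omega=O(\omega^{-n-3}).
\]
In each term of degree less than $n$ in the velocity, replace $\gamma$ by $\gamma^\omega$. This costs $O(\varepsilon)$. The new integrals vanish by $(H_{n-1})$, because $\Phi^\omega\in\mathcal R$. Only the part of degree $n$ of $G_n$ remains, so $\mathcal L(g^\omega)=O(1/\omega)$. This contradicts $|\mathcal L(g^\omega)|\geq c$ and proves the claim.

\emph{Step 4: conclusion.} By bilinearity, $\mathcal L(g)=0$ also holds for complex $\phi$ and $\Psi$. Take $\Psi=e^{ik\cdot x}$ and $\phi=\theta(t)e^{-i(k+\ell)\cdot x}$, with $\theta\in C_c^\infty(0,1)$ arbitrary. By continuity in $t$,
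\[
k\cdot(k+\ell)\int(k\cdot v)^n\,e^{-i\ell\cdot x}\ud g_t=0\qquad\text{for all }k,\ell\in\Z^d,\ t\in[0,1].
\]
For fixed $\ell$ and $t$, this is a product of two polynomials in $k$ that vanishes on $\Z^d$. The first factor is not the zero polynomial, so the second one is. Hence all Fourier coefficients of the velocity moments of order $n$ of $g_t$ vanish, which proves $(H_n)$. \qed

\end{document}
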